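\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\def\midd{\mathrel{\Vert}}
\newcommand{\one}{\mathbf{1}}

\title{The Hellinger Bounds from One Mean Value Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Bernstein ``norm'' of a log-likelihood ratio and the Kullback--Leibler divergence and variation need not be small when the Hellinger distance is.
\citet{k2026} found, for each of them, the tail condition that is equivalent to a Hellinger bound.
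This article gives a shorter proof of that characterization.
The Bernstein ``norm'' and the divergence are integrals of the same function, and one application of Cauchy's mean value theorem to this function yields the upper and lower bounds for both.
Every constant is matched or improved.
In particular, the multiple $18\delta$ for the fractional Bernstein ``norm'' becomes $16\delta^2$, which has the optimal order in $\delta$.
\end{abstract}

\section{Introduction}

Rates of convergence in likelihood models are usually stated in the Hellinger distance, while their proofs call for moments of the log-likelihood ratio.
The mean is the Kullback--Leibler divergence, the higher moments are the Kullback--Leibler variations, and an exponential moment gives the Bernstein ``norm'' \citep{vw1996,gv2017}.
One therefore needs to know when these moments are of the order of the squared Hellinger distance.

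The classical answer assumes a bounded likelihood ratio; see \citet[(7.6)]{bm1998} for the divergence and \citet[Lemma 8.3]{ggv2000} for the Bernstein ``norm''.
\citet[Theorem 5]{ws1995}, \citet[Lemma S.4]{kmp2023}, and \citet[Lemma 2.1]{kr2023} replaced boundedness with moment conditions on the upper tail of the ratio.
\citet[Theorems 1 and 2]{k2026} then settled the question with two-sided inequalities, which show that only the event on which the ratio exceeds four matters.
His proof, the only one we know of, passes through an auxiliary ``norm'' and a two-parameter inequality between powers, and uses separate inequalities for the divergence.

In this article, we prove both of his theorems from two observations.
First, the Bernstein ``norm'' does not distinguish the likelihood ratio from its reciprocal, so we may work with whichever is at least one.
Its integrand is then twice the function $x-1-\log x$ that also generates the divergence, and the fractional exponent comes out by Bernoulli's inequality.
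Second, the derivative of this function is a difference of squares, one factor of which is the derivative of the Hellinger integrand $(\sqrt{x}-1)^2$.
The mean value theorem turns this factorization into an identity, from which the upper and lower bounds on both quantities can be read off.

The tools are old.
Comparing divergences through their integrands is the functional domination of \citet{sv2016}, and comparing the integrands through their derivatives is a method of Dragomir, developed in \citet{t2004}.
Several consequences of our identity are also familiar.
For instance, $x-1-\log x\leq 2(\sqrt{x}-1)^2$ for $x\geq 1$ is used to bound brackets in \citet[Section 5]{k2026}, and the case $\delta=1$ of (\ref{eq:chain}) below is the estimate behind \citet[Lemma 8.3]{ggv2000}.
Our contribution is the short route to the full theorems, together with the correct dependence on the fractional exponent.

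Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:bounds} contains the entire proof.
Section~\ref{sec:comp} compares the argument and its constants with the original ones, and Section~\ref{sec:conc} sums up.

\section{Definition} \label{sec:def}

Throughout, $P_0$ and $P$ are any two probability measures on the same space, with densities $p_0$ and $p$ relative to a common $\sigma$-finite measure.
We write $P_0f$ for $\int f\,dP_0$ and $a\vee b$ for the larger of $a$ and $b$.
The symbol $\lesssim$ hides a constant that is uniform over the family of pairs $(P_0,P)$ under consideration.

\begin{defn}[Discrepancy measures]
The squared {\em Hellinger distance}, the {\em Kullback--Leibler divergence}, and the uncentered and centered {\em Kullback--Leibler variations} of order $k$ are
\begin{align*}
	h(p_0,p)^2&\coloneqq\int(\sqrt{p_0}-\sqrt{p})^2, &
	K(p_0\midd p)&\coloneqq P_0\log\tfrac{p_0}{p},\\
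	V_k(p_0\midd p)&\coloneqq P_0\bigl|\log\tfrac{p_0}{p}\bigr|^k, &
	V_{k,0}(p_0\midd p)&\coloneqq P_0\bigl|\log\tfrac{p_0}{p}-K(p_0\midd p)\bigr|^k.
\end{align*}
We abbreviate them to $h^2$, $K$, $V_k$, and $V_{k,0}$, and set $V_{k,0}=\infty$ if $K=\infty$.
The {\em Bernstein ``norm''} is given by $\lVert f\rVert_{P_0,B}^2\coloneqq 2P_0(e^{\lvert f\rvert}-1-\lvert f\rvert)$.
\end{defn}

\begin{defn}[Tail moments]
Let $A\coloneqq\{\frac{p_0}{p}>4\}$.
For $\delta>0$ and $k>0$, put
\[
	T_\delta\coloneqq P_0\bigl(\bigl[\tfrac{p_0}{p}\bigr]^\delta\one_A\bigr),\qquad
	L_k\coloneqq P_0\bigl(\bigl[\log\tfrac{p_0}{p}\bigr]^k\one_A\bigr).
\]
\end{defn}

If $P_0(p=0)>0$, then $h$ is positive, the other discrepancy measures and the tail moments are infinite, and both theorems below hold trivially.
We therefore assume that $0<p/p_0<\infty$ holds $P_0$-almost surely, and set
\[
	r\coloneqq\frac{p}{p_0},\qquad y\coloneqq r\vee\frac{1}{r},\qquad\psi(x)\coloneqq x-1-\log x.
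\]
Thus $A=\{r<\frac{1}{4}\}$ and $\lvert\log\frac{p_0}{p}\rvert=\log y$.
With $m\coloneqq P(p_0=0)=1-P_0r$, the definitions read
\begin{equation} \label{eq:rep}
	h^2=P_0(\sqrt{r}-1)^2+m,\qquad
	K=P_0\psi(r)+m,\qquad
	\bigl\|\delta\log\tfrac{p_0}{p}\bigr\|_{P_0,B}^2=2P_0\psi(y^\delta).
\end{equation}

\section{The Hellinger Bounds} \label{sec:bounds}

In view of (\ref{eq:rep}), the task is to compare $\psi(x)$ with $(\sqrt{x}-1)^2$.

\begin{lem}[Mean value identity]
For every $x>0$, there is a $\xi$ between $1$ and $x$, endpoints included, such that
\begin{equation} \label{eq:MV} \tag{MV}
	\psi(x)=\biggl(1+\frac{1}{\sqrt{\xi}}\biggr)(\sqrt{x}-1)^2.
\end{equation}
\end{lem}

\begin{proof}
Both $\psi(x)$ and $(\sqrt{x}-1)^2$ vanish at $x=1$, and the ratio of their derivatives at $\xi\neq 1$ is $(1-\frac{1}{\xi})/(1-\frac{1}{\sqrt{\xi}})=1+\frac{1}{\sqrt{\xi}}$.
Apply Cauchy's mean value theorem.
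\end{proof}

\subsection{Bernstein ``Norm''}

The first theorem says that the Hellinger bound
\begin{equation} \label{eq:BN} \tag{BN}
	\bigl\|\delta\log\tfrac{p_0}{p}\bigr\|_{P_0,B}^2\lesssim h^2
\end{equation}
holds exactly when
\begin{equation} \label{eq:NC} \tag{NC}
	T_\delta\lesssim h^2.
\end{equation}
It contains \citet[Theorem 1]{k2026}, which has $18\delta$ in place of $16\delta^2$.

\begin{thm}[Bernstein ``norm''; $\text{(\ref{eq:NC})}\Leftrightarrow\text{(\ref{eq:BN})}$] \label{thm:BN}
Let $0<\delta\leq 1$. Then
\[
	(1-4^{-\delta})^2\,T_\delta\leq\biggl\|\delta\log\frac{p_0}{p}\biggr\|_{P_0,B}^2\leq 16\delta^2h^2+2T_\delta.
\]
In addition,
\begin{enumerate}[(i)]
	\item $h^2\leq K\leq 3h^2+L_1\leq 3h^2+\delta^{-1}T_\delta$,
	\item $2^{-k}V_{k,0}\leq V_k\leq\frac{1}{2}\Gamma(k+1)\delta^{-k}\lVert\delta\log\frac{p_0}{p}\rVert_{P_0,B}^2$ for all real $k\geq 2$.
\end{enumerate}
\end{thm}

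\begin{proof}
$\text{(\ref{eq:NC})}\Rightarrow\text{(\ref{eq:BN})}$.
On $A$, we have $\psi(y^\delta)\leq y^\delta=[\frac{p_0}{p}]^\delta$.
Off $A$,
\begin{equation} \label{eq:chain}
	\psi(y^\delta)\leq 2(y^{\delta/2}-1)^2\leq 2\delta^2(\sqrt{y}-1)^2\leq 8\delta^2(\sqrt{r}-1)^2.
\end{equation}
The first step is (\ref{eq:MV}) with $\xi\geq 1$.
The second is Bernoulli's inequality, $0\leq s^\delta-1\leq\delta(s-1)$ for $s\geq 1$.
The third holds because $\sqrt{y}-1$ is either $\sqrt{r}-1$ or $(1-\sqrt{r})/\sqrt{r}$, and $\sqrt{r}\geq\frac{1}{2}$.
Now integrate and use (\ref{eq:rep}).

$\text{(\ref{eq:NC})}\Leftarrow\text{(\ref{eq:BN})}$.
On $A$, let $z=y^\delta>4^\delta$.
By (\ref{eq:MV}) with $\xi\leq z$, and since $2\geq 1+\frac{1}{\sqrt{z}}$,
\[
	2\psi(z)\geq\bigl(1+\tfrac{1}{\sqrt{z}}\bigr)^2(\sqrt{z}-1)^2=\bigl(1-\tfrac{1}{z}\bigr)^2z\geq(1-4^{-\delta})^2z.
\]
Integrate over $A$, noting that $\psi\geq 0$.

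(i)
For $x=r$, the factor $1+\frac{1}{\sqrt{\xi}}$ in (\ref{eq:MV}) is at least $1$, and off $A$ it is at most $3$ because $\xi\geq\frac{1}{4}$.
On $A$, we have $\psi(r)\leq\log\frac{1}{r}$.
Hence
\[
	(\sqrt{r}-1)^2\leq\psi(r)\leq 3(\sqrt{r}-1)^2+\one_A\log\tfrac{1}{r}.
\]
Integrate and add $m$.
The last inequality in (i) is $\log x\leq\delta^{-1}x^\delta$ integrated over $A$.

(ii)
Minkowski's and Jensen's inequalities give $V_{k,0}^{1/k}\leq V_k^{1/k}+K\leq 2V_k^{1/k}$.
Next, $u^k$ and $\psi(e^u)=e^u-1-u$ vanish at $u=0$ along with their first derivatives.
For $u>0$, Cauchy's theorem applied twice thus gives an $\eta>0$ with
\[
	\frac{u^k}{\psi(e^u)}=k(k-1)\eta^{k-2}e^{-\eta}\leq k(k-1)\int_\eta^\infty t^{k-2}e^{-t}dt\leq\Gamma(k+1).
\]
Therefore $(\delta\log y)^k\leq\Gamma(k+1)\psi(y^\delta)$, and we integrate once more.
\end{proof}

\subsection{Kullback--Leibler Divergence and Variation}

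For the Kullback--Leibler measures alone, the logarithmic tail moments take the place of $T_\delta$.
The next theorem contains \citet[Theorem 2]{k2026}.
There, the multiple in (ii) is $4([2(\log 4)^{k-2}]\vee[k/e]^k)$, which is no smaller than ours as $(\log 4)^2<2$, and the multiple in (iii) is $4$ rather than $4^{1-k/k'}$.

\begin{thm}[Kullback--Leibler divergence and variation] \label{thm:KL}
The tail moments $L_k$ satisfy the following.
\begin{enumerate}[(i)]
	\item $L_1\lesssim h^2\Leftrightarrow K\lesssim h^2$:
	\[
		\tfrac{1}{3}L_1\leq K\leq 3h^2+L_1.
	\]
	\item $L_k\lesssim h^2\Leftrightarrow V_k\lesssim h^2$: for all real $k\geq 2$,
	\[
		L_k\leq V_k\leq 4\bigl[(\log 4)\vee\tfrac{k}{e}\bigr]^kh^2+L_k.
	\]
	\item $L_{k'}\lesssim h^2\Rightarrow L_k\lesssim h^2$: for all real $k'\geq k>0$,
	\[
		L_k\leq(4h^2)^{1-k/k'}L_{k'}^{k/k'}.
	\]
\end{enumerate}
\end{thm}

\begin{proof}
(i)
The upper bound is part of Theorem~\ref{thm:BN} (i).
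On $A$, we have $(\sqrt{r}-1)^2\geq\frac{1}{4}$, so (\ref{eq:MV}) with $\xi\leq 1$ gives $\psi(r)\geq\frac{1}{2}$.
Thus $\log\frac{1}{r}\leq\psi(r)+1\leq 3\psi(r)$ on $A$, and $L_1\leq 3K$ by (\ref{eq:rep}).

(ii)
Since $V_k=L_k+P_0(\lvert\log r\rvert^k\one_{A^c})$, we only have to bound $\lvert\log r\rvert^k$ for $r\geq\frac{1}{4}$.
By concavity, the positive slope $\frac{\log s}{s-1}$ decreases in $s$, and it equals $\log 4$ at $s=\frac{1}{2}$.
Taking $s=\sqrt{r}$,
\begin{equation} \label{eq:chord}
	(\log r)^2\leq 4(\log 4)^2(\sqrt{r}-1)^2\qquad\text{for }r\geq\tfrac{1}{4}.
\end{equation}
For $\frac{1}{4}\leq r\leq 4$, this yields $\lvert\log r\rvert^k\leq 4(\log 4)^k(\sqrt{r}-1)^2$.
For $r>4$, the bound $\log s\leq s/e$ at $s=r^{1/k}$ yields $(\log r)^k\leq(\frac{k}{e})^kr\leq 4(\frac{k}{e})^k(\sqrt{r}-1)^2$.

(iii)
H\"older's inequality gives $L_k\leq P_0(A)^{1-k/k'}L_{k'}^{k/k'}$, and $P_0(A)\leq 4h^2$ because $(\sqrt{r}-1)^2\geq\frac{1}{4}$ on $A$.
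\end{proof}

\section{Comparison} \label{sec:comp}

Both theorems are now proved, and nothing in this section is needed for them.

\subsection{Proof in \citet{k2026}}

The original proof first replaces the Bernstein ``norm'' by the equivalent quantity $[P_0(e^f+e^{-f}-2)]^{1/2}$ and factorizes the new integrand.
It then needs
\begin{equation} \label{eq:old}
	(x^{\delta/2}-1)^2\leq\delta(\sqrt{x}-1)^2\qquad\text{for }x\geq\tfrac{1}{4},\ 0<\delta\leq 1.
\end{equation}
This is its longest step.
Derivatives are compared separately on the two sides of $x=1$, and the side $x<1$ rests on the monotonicity of $\log(1-\sqrt{x})/\log\sqrt{x}$.
We use neither the auxiliary ``norm'' nor (\ref{eq:old}).
The exponent is removed while the base is still $y\geq 1$, so the delicate side never occurs.

For the divergence, the original proof invokes three further inequalities and leaves their verification to the reader: $\psi(x)\geq(\sqrt{x}-1)^2$ for $x>0$, $\psi(x)\leq 3(\sqrt{x}-1)^2$ for $x\geq\frac{1}{4}$, and $\log\frac{1}{x}\leq 3\psi(x)$ for $x<\frac{1}{4}$.
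Here all three come from (\ref{eq:MV}), as do both bounds on the Bernstein ``norm''.

We have kept from \citet{k2026} the split along $A$ and the first two formulas in (\ref{eq:rep}).
His arguments for the variations were already brief, and we have only streamlined them.
The centering step, the estimate of the gamma integral, the treatment of $r>4$, and the use of H\"older's inequality follow his proof.

\subsection{Threshold and Multiple}

For $\delta<1$, inequality (\ref{eq:old}) fails as $x\to 0$, so it cannot be used with an arbitrary threshold.
Our proof of Theorem~\ref{thm:BN} applies verbatim to $A=\{\frac{p_0}{p}>R\}$ for any $R>1$.
The multiples $(1-4^{-\delta})^2$, $16\delta^2$, and $3$ then become $(1-R^{-\delta})^2$, $4R\delta^2$, and $1+\sqrt{R}$.

Returning to the threshold four, we can also identify the best multiple of $h^2$.
For $\delta=\frac{1}{2}$, a constant of the same form appears in the bound of \citet{ws1995} for truncated log-likelihood ratios.

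\begin{prop}[Best multiple] \label{prop:best}
Fix $0<\delta\leq 1$.
The least $c$ such that $\lVert\delta\log\frac{p_0}{p}\rVert_{P_0,B}^2\leq ch^2+2T_\delta$ for all $P_0$ and $P$ is $c_\delta=8\psi(4^\delta)$, and $4(\log 4)^2\delta^2\leq c_\delta\leq 16\delta^2$.
\end{prop}

\begin{proof}
The function $\psi(e^u)/u^2=\frac{1}{2}+\frac{u}{6}+\cdots$ increases on $u>0$.
Hence $c_\delta\geq 4(\log 4)^2\delta^2$, and for $\frac{1}{4}\leq r<1$, by (\ref{eq:chord}),
\[
	2\psi(y^\delta)\leq 2\psi(4^\delta)\frac{(\log r)^2}{(\log 4)^2}\leq c_\delta(\sqrt{r}-1)^2.
\]
For $r\geq 1$, the first two steps of (\ref{eq:chain}) give $2\psi(y^\delta)\leq 4\delta^2(\sqrt{r}-1)^2\leq c_\delta(\sqrt{r}-1)^2$.
Treating $A$ as before, we see that $c_\delta$ is admissible.

Conversely, let $p_0=(4\varepsilon,1-4\varepsilon)$ and $p=(\varepsilon,1-\varepsilon)$ on two points.
Then $T_\delta=0$, $h^2=\varepsilon+O(\varepsilon^2)$, and the squared ``norm'' is at least $c_\delta\varepsilon$.
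Letting $\varepsilon\to 0$ shows that every admissible $c$ is at least $c_\delta$.
This includes $c=16\delta^2$ by Theorem~\ref{thm:BN}.
\end{proof}

\begin{rem}
We do not reprove the application to sieve maximum likelihood in \citet[Theorem 8]{k2026}.
As stated, it needs a further hypothesis for a reason unrelated to the bounds above: it restricts the entropy only on the Hellinger ball of radius $\delta_n$ around $p_0$.
Let $p_0$ be uniform on $(0,1)$, cut this interval into $2n$ equal cells, and let the sieve consist of $p_0$ and the densities $2\cdot\one_S$, where $S$ is a union of $n$ cells.
Each of the latter has $h^2=2-\sqrt{2}$.
For $n\geq 2$, the ball of radius $\delta_n=n^{-1/2}$ thus contains only $p_0$, and the hypotheses hold with $p_n=p_0$.
Yet some $S$ covers all $n$ observations, so the maximum likelihood estimator always has $h^2=2-\sqrt{2}$.
\end{rem}

\section{Conclusion} \label{sec:conc}

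We reproved the necessary and sufficient conditions of \citet{k2026} for all pairs of probability measures, all $\delta\in(0,1]$, and all real orders $k\geq 2$ (Theorems~\ref{thm:BN} and~\ref{thm:KL}).
Once the Bernstein ``norm'' and the Kullback--Leibler divergence are both written in terms of $\psi$, their upper and lower bounds reduce to locating the point $\xi$ in (\ref{eq:MV}).
The same argument lowers the Hellinger multiple of the fractional Bernstein ``norm'' from order $\delta$ to order $\delta^2$, and Proposition~\ref{prop:best} shows that this order cannot be improved.

\end{document}
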